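# Multi-Label Learning with Fewer Documents than Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Here we ask how many documents are needed to learn the label distributions of the single-topic model for multi-label text, when the word distributions are not required. Existing moment methods pass through the word distributions, and need a corpus at least as large as the vocabulary size $D$. We show that this can be avoided, and that the cost depends on the number of labels per document. For short documents and a small label set, the necessary and sufficient number of documents is $\Theta(D^{4/5})$ with one label, $\Theta(D^{2/3})$ with two, and $\Theta(1)$ with three. More generally, for a fixed number of well-conditioned topics, we determine the minimax error up to constants, jointly in the number of documents, the document length, the vocabulary size, the label dimensionality and a bound on the top eigenvalue of the word co-occurrence matrix. A polynomial-time algorithm attains it. The label distributions can be recovered even when no rule can predict the labels of a new document appreciably better than chance.

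## 1 Introduction

In the model of Dasgupta [1], every document has one of $K$ hidden topics. Its words and its labels are drawn from the corresponding columns of a matrix $O\in\mathbb R^{D\times K}$ and a matrix $Q\in\mathbb R^{L\times K}$. The algorithm of [1] factorizes the word moments as in [3], and then reads $Q$ from the cross moment of one label and two words. Its stated error bound for $Q$ contains the factor $\sigma_K(M_2)^{-7/2}N^{-1/2}$, where $M_2$ is the word co-occurrence matrix and $N$ is the number of documents. For short documents and topics spread over the vocabulary, this is informative only when $N\gtrsim D^7$. Yet $Q$ has only $LK$ entries, so it is natural to ask whether the words must be learned at all.

Later work reduced the cost of learning such models to linear in $D$. Huang et al. [4] recover $M_2$ from $O(D)$ word pairs, and note that $\Omega(D)$ pairs are needed even to distinguish rank one from rank two. Sharper rates appear in [5, 6]. Tang et al. [7] treat the joint tensor of several views, and their $\ell_1$ bounds are again linear in the largest alphabet.

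It is also known that three conditionally independent views identify a model of this kind [2, 8, 9]. In the study of label noise, Zhu et al. [10] obtain the missing views from two neighbours assumed to have the same class, and de Juan et al. [11] obtain finite-sample guarantees through selective classifiers. Our interest is in sample sizes at which no useful classifier can be learned.

Here we determine the minimax error for $Q$. We show that the words of a document can stand in for its missing labels, and we find the exact order of the variance that each replacement costs. To our knowledge, neither a guarantee for $Q$ from a corpus of sublinear size nor a matching lower bound was known.

The closest results concern testing and scalar functionals. Kong and Valiant [12] estimate the accuracy of the best predictor from too few samples to learn it. Testing whether one word and one label are independent takes $\Theta(L^{1/3}D^{2/3})$ samples at constant accuracy, for $L\le D$ [15]. For short documents with one label, we find that learning all of $Q$ has the same cost when $D^{2/5}\le L\le D$. For smaller $L$ it costs $\Theta(D^{4/5})$.

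Several tools are borrowed. Splitting frequent words is due to Diakonikolas and Kane [15], and hiding rare symbols among frequent ones comes from closeness testing [13, 14, 15]. We also use the cut norm for sparse matrices [16, 17], the maximal-volume principle [18], simultaneous diagonalization [2], and the erasure comparison of Polyanskiy and Wu [19].

## 2 Latent Variable Model

### 2.1 Generative Model

There are $N$ independent documents, each with $m\ge2$ words and $r\in\{1,2,3\}$ labels. Write $O=[\mu_1|\dots|\mu_K]$, $Q=[\gamma_1|\dots|\gamma_K]$ and $\Pi=\operatorname{diag}(\pi)$, with $K\ge2$. A document is generated by

$$h\sim\pi,\qquad w_1,\dots,w_m\sim\mu_h,\qquad l_1,\dots,l_r\sim\gamma_h .$$

All draws are independent given $h$, and repetitions are recorded. This is the process from which the population moments of [1] are derived:

$$M_2=\sum_k\pi_k\,\mu_k\otimes\mu_k,\qquad M_{2L}=\sum_k\pi_k\,\gamma_k\otimes\mu_k\otimes\mu_k .$$

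We quantify the full-rank assumption in the $\ell_1$ norm. Let $\mathcal M(\kappa,\sigma)$ be the set of models such that, for all $k$ and all $z\in\mathbb R^K$,

$$\pi_k\ge\kappa,\qquad \|Oz\|_1\ge\kappa\|z\|_1,\qquad \|Qz\|_1\ge\kappa\|z\|_1,\qquad \sigma_1(M_2)\le\sigma .$$

Here $\sigma_j$ denotes the $j$th largest singular value. The last condition is empty for $\sigma=1$. For $\sigma\asymp1/D$ it says that every topic is spread over the vocabulary. The error of an estimate is

$$\operatorname{err}(\hat Q,Q)=\min_{\text{permutations }\psi}\ \max_k\|\hat\gamma_{\psi(k)}-\gamma_k\|_1 .$$

We write $\mathbf e_j$ for coordinate vectors, and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.2 Moment Formulation

Take three independent documents, distinguished by primes. Suppose the first shares one word with the second and another word with the third. The labels along this path have the moment

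$$\mathbb E\big[\mathbf 1\{w_1=w_1',\,w_2=w_1''\}\ \mathbf e_{l_1}\otimes \mathbf e_{l_1'}\otimes \mathbf e_{l_1''}\big]=\sum_k\pi_k\,\gamma_k\otimes\bar\gamma_k\otimes\bar\gamma_k,\qquad \bar\gamma_k=Q\Pi O^\top\mu_k .$$

This is $M_{2L}$ with both word modes multiplied by the label–word matrix $Q\Pi O^\top$. The vectors $\bar\gamma_k$ are linearly independent, so the tensor determines $Q$, although it has no mode of size $D$.

For spread topics and bounded $m$, a corpus contains about $N^3/D^2$ such paths. They therefore appear long before most words have been seen. Frequent but uninformative words also create paths, and the estimator must control their variance.

### 2.3 Parameter Extraction

A *view* is a vector $u\in\mathbb R^K$ computed from a document. Its *mean matrix* has columns $\mathbb E[u\mid h=k]$. Suppose that three views $u,u',u''$ are independent given $h$. Suppose also that $u,u'$ have the same invertible mean matrix $B=[b_1|\dots|b_K]$, and that $u''$ has distinct means $b_k''$. For $\theta\in\mathbb R^K$, put

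$$P=\mathbb E[uu'^\top]=B\Pi B^\top,\qquad P_\theta=\mathbb E[\langle\theta,u''\rangle uu'^\top],\qquad W=P^{-1/2}.$$

The vectors $o_k=\sqrt{\pi_k}\,Wb_k$ are orthonormal, and

$$WP_\theta W=\sum_k\langle\theta,b_k''\rangle\,o_ko_k^\top. \tag{1}$$

For a random $\theta$, an eigendecomposition gives the $o_k$ up to sign. If $u$ is independent of $l_1$ given $h$, then

$$\mathbb E\big[\langle Wo_k,u\rangle\,\mathbf e_{l_1}\big]=\sqrt{\pi_k}\,\gamma_k. \tag{2}$$

It remains to construct well-conditioned views of small variance.

## 3 Moment Estimation

We use seven disjoint batches of $n=\lfloor N/7\rfloor$ documents, each containing $T=nm$ word occurrences. If $x_i$ is the word count vector of document $i$ and $l_{i1}$ is its first label, the label–word matrix of a batch is

$$A=\frac1T\sum_i\mathbf e_{l_{i1}}x_i^\top .$$

We write $A_j$ for this matrix in batch $j$, computed after Step 1 below.

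**Algorithm 1: Label Extraction from Shared Words**

**Input:** the corpus and $K$. **Output:** $\hat Q$.

1. If word $v$ occurs $\nu_v$ times in batch 1, create $1+\nu_v$ copies of it. In the other batches, replace every occurrence of $v$ by an independent uniform copy.
2. If $r=1$, set $\Lambda=A_2A_3^\top$. Otherwise let $\Lambda$ be the average of $\mathbf e_{l_1}\mathbf e_{l_2}^\top$ over batch 2. Compute $F\in\{\pm1\}^{L\times K}$ from $\Lambda$ by Lemma 3. The label views of a document are $y_j=F^\top\mathbf e_{l_j}$.
3. If $r\le2$, let $\phi_v$ be column $v$ of $F^\top A_4$. For a document, let $z_0$ and $z_0'$ be the averages of $\phi_w$ over its first and its last $\lfloor m/2\rfloor$ words. Let $\Sigma$ be the average of $z_0y_1^\top$ over batch 5. The word views are $z=\Sigma^{-1}z_0$ and $z'=\Sigma^{-1}z_0'$.
4. For $r=1,2,3$ respectively, take $(u,u',u'')=(z,z',y_1)$, $(y_2,y_1,z)$, $(y_2,y_1,y_3)$. Draw a uniform unit vector $\theta$. Estimate $P$ and $P_\theta$ by symmetrized averages over batch 6. Compute $\hat W=\hat P^{-1/2}$ and orthonormal eigenvectors $\hat o_k$ of $\hat W\hat P_\theta\hat W$.
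5. Let $\tilde\gamma_k$ be the average of $\langle\hat W\hat o_k,u\rangle\mathbf e_{l_1}$ over batch 7. Change its sign if its sum is negative, set negative entries to zero, and normalize to obtain $\hat\gamma_k$.

If an operation is undefined, the algorithm returns uniform columns. Step 2 solves $K$ semidefinite programs, and the other steps consist of counting and linear algebra. The running time is therefore polynomial. Neither $\kappa$ nor $\sigma$ is an input.

## 4 Convergence Bounds on Parameters

Define

$$\rho=\frac{D^2}{Nm^2}\min\Big\{\sigma,\frac1{Nm}\Big\},\qquad R=1+\rho .$$

We will see that a word view has variance $O(R)$, whereas a label view has variance $O(1)$. The resulting rates are

$$\varepsilon_1=\sqrt{\frac{LR+R^2}{N}},\qquad \varepsilon_2=\sqrt{\frac{L+R}{N}},\qquad \varepsilon_3=\sqrt{\frac LN}.$$

**Theorem 1.** There is a constant $C$, depending only on $K$ and $\kappa$, such that for every model in $\mathcal M(\kappa,\sigma)$, Algorithm 1 satisfies
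$$\operatorname{err}(\hat Q,Q)\le C\varepsilon_r$$
with probability at least $9/10$.

**Theorem 2.** Let $\kappa\le1/(6K)$, $L\ge K$ and $20K/D\le\sigma\le1$. There is a constant $c>0$, depending only on $K$, with the following property. For every estimator there is a model in $\mathcal M(\kappa,\sigma)$ under which
$$\operatorname{err}(\hat Q,Q)\ge c\min\{1,\varepsilon_r\}$$
with probability at least $1/5$.

A *prediction rule* maps the training corpus and the words of a new document to a set $\mathcal S$ of labels. Its *advantage* is $\Pr[l\in\mathcal S]-\Pr[l'\in\mathcal S]$, where $l$ is the first label of the new document and $l'$ is the first label of an independent document.

**Theorem 3.** Let $K=2$, and assume the conditions of Theorem 2. For every prediction rule there is a model in $\mathcal M(\kappa,\sigma)$ under which its advantage is at most $C(\rho^{-1/2}+N^{-1})$, where $C$ is an absolute constant. A rule that knows this model has advantage at least $1/32$.

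The appendices contain the proofs.

## 5 Sample Complexity

Table 1 gives the order of the number of documents that is necessary and sufficient for a small error $\epsilon$. It is obtained by solving $\varepsilon_r\asymp\epsilon$. For spread topics we use $R\asymp1+D/(Nm^2)$.

| Labels per document | Arbitrary topics ($\sigma=1$) | Spread topics ($\sigma=20K/D$) |
|---|---|---|
| 1 | $\dfrac L{\epsilon^2}+\dfrac{L^{1/3}D^{2/3}}{m\,\epsilon^{2/3}}+\dfrac{D^{4/5}}{m^{6/5}\epsilon^{2/5}}$ | $\dfrac L{\epsilon^2}+\dfrac{\sqrt{LD}}{m\,\epsilon}+\dfrac{D^{2/3}}{m^{4/3}\epsilon^{2/3}}$ |
| 2 | $\dfrac L{\epsilon^2}+\dfrac{D^{2/3}}{m\,\epsilon^{2/3}}$ | $\dfrac L{\epsilon^2}+\dfrac{\sqrt D}{m\,\epsilon}$ |
| 3 | $\dfrac L{\epsilon^2}$ | $\dfrac L{\epsilon^2}$ |

*Table 1: Sample complexity of $Q$, up to constants depending on $K$ and $\kappa$.*

For comparison, learning a column of $O$ in $\ell_1$ requires $Nm\gtrsim D$ even when the topic of every document is revealed.

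As an example, take $K=L=m=2$, $r=1$, $\sigma=1$ and $N=D^{0.9}$. Then $Q$ is recovered with error $O(D^{-1/4})$ in every model of the class. By Theorem 3, no predictor can guarantee an advantage above $O(D^{-1/10})$.

## 6 Conclusion

The label distributions of a multi-label topic model can be learned from a corpus in which almost all of the vocabulary never occurs. Moment factorization needs three views, and each view supplied by the words multiplies the variance of the third moment by $R$. The lower bound shows that no other estimator avoids this cost.

Our results are theoretical. We have not optimized the constants in $K$ and $\kappa$, and those of Lemma 3 grow quickly with $K$. The optimal dependence on a growing number of topics is not addressed here.

## References

1. S. Dasgupta. Multi-label learning with provable guarantee. arXiv:1609.03426, 2016.
2. A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.
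3. A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR 15, 2014.
4. Q. Huang, S. Kakade, W. Kong, G. Valiant. Recovering structured probability matrices. arXiv:1602.06586.
5. A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. NeurIPS, 2020.
6. J. Chhor, O. Klopp, A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.
7. R. Tang, J. Chhor, O. Klopp, A. Tsybakov, A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.
8. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. Ann. Statist. 37, 2009.
9. Y. Liu, H. Cheng, K. Zhang. Identifiability of label noise transition matrix. ICML, 2023.
10. Z. Zhu, Y. Song, Y. Liu. Clusterability as an alternative to anchor points when learning with noisy labels. ICML, 2021.
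11. X. de Juan, S. Mazuelas, Y. Zhu, C. Scott. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.
12. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
13. T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing closeness of discrete distributions. arXiv:1009.5397.
14. S. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
15. I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
16. N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35, 2006.
17. O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields 165, 2016.
18. S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. 280, 2001.
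19. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025.

## A Vector Norms

In Appendices A–D, the positive constants $c,C$ depend only on $K$ and $\kappa$, and may change from line to line. The error never exceeds 2, so we may assume that $\varepsilon_r$ is below a sufficiently small constant. In particular $n$ is large.

We write $X=O_P(b)$ if $\|X\|\le Cb$ with probability at least $0.999$, conditionally on any successful outcome of the earlier steps. Each such statement follows from a moment bound and Markov's inequality. We use fewer than 100 events of probability $0.999$, which gives the probability in Theorem 1.

After Step 1, the remaining batches follow the same generative model on $D+T$ words. A copy of $v$ has probability $\mu_k(v)/(1+\nu_v)$ under topic $k$. For a word $v$ of the new vocabulary, let $p_v$ be its largest probability under any topic. Put $a=\min\{\sigma,1/T\}$.

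**Lemma 1.** With probability at least $0.998$,
$$\sum_vp_v^j\le Ca\,T^{2-j}\qquad(j=2,3,4).$$

*Proof.* For $X\sim\operatorname{Bin}(t,q)$ and an integer $i\ge0$,
$$\mathbb E(1+X)^{-i}\le i!\ \mathbb E\frac{X!}{(X+i)!}\le\frac{i!\,t!}{(t+i)!\,q^i}\le\frac{i!}{(tq)^i}.$$

With probability at least $0.999$, each topic has at least $\kappa n/2$ documents in batch 1. Condition on such an assignment of topics. For each $k$, the count $\nu_v$ then dominates a binomial variable with at least $\kappa T/2$ trials and success probability $\mu_k(v)$.

The sum of the $j$th powers of the new probabilities of topic $k$ is $\sum_v\mu_k(v)^j(1+\nu_v)^{1-j}$. Taking $i=j-1$ bounds its expectation by $CT^{1-j}$. Dropping one factor $(1+\nu_v)^{-1}$ and taking $i=j-2$ bounds it by $C\|\mu_k\|^2T^{2-j}$. Since $M_2\succeq\pi_k\mu_k\mu_k^\top$, we have $\|\mu_k\|^2\le\sigma/\kappa$. Sum over $k$ and apply Markov's inequality. ∎

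Until the end of Appendix D, $O$ and $\mu_k$ refer to the new vocabulary. Splitting preserves $\|Oz\|_1$. By Cauchy–Schwarz, the matrix $G=O^\top O$ therefore has $\beta:=\sigma_K(G)\ge\kappa^2/(D+T)$. Hence

$$\frac a{T^2\beta^2}\le C\Big(\frac{aD^2}{T^2}+a\Big)\le\frac{CR}N. \tag{3}$$

For any later batch, define the unobserved matrix $S=\frac1n\sum_i\mathbf e_{l_{i1}}\mathbf e_{h_i}^\top$. It has mean $Q\Pi$, and $\mathbb E\|S-Q\Pi\|_F^2\le1/n$. Thus

$$\sum_{l,k}|S-Q\Pi|_{lk}=O_P\big(\sqrt{L/N}\big),\qquad\text{and so}\qquad \tfrac12\kappa^2\|z\|_1\le\|Sz\|_1\le\|z\|_1\ \text{ for all }z. \tag{4}$$

Given the topics and labels of the batch, its $T$ word occurrences $w_t$ are independent. Write $h(t)$ and $l(t)$ for the topic and first label of the document containing occurrence $t$. Then

$$A=SO^\top+\Xi,\qquad \Xi=\frac1T\sum_{t=1}^T\mathbf e_{l(t)}(\mathbf e_{w_t}-\mu_{h(t)})^\top .$$

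The summands are centered. If $\nu_v$ now denotes the count of $v$ in this batch, we obtain

$$\mathbb E\|\Xi O\|_F^2\le\frac KT\sum_vp_v^3\le\frac{Ca}{T^2},\qquad \mathbb E\,\nu_v^2\le Tp_v+T^2p_v^2. \tag{5}$$

## B Cut Norms

For an $L\times L$ matrix $M$, let $\|M\|_\square=\max_{f,g\in\{\pm1\}^L}f^\top Mg$. Alon and Naor [16] give a deterministic polynomial-time algorithm that finds sign vectors $f,g$ with $f^\top Mg\ge c_0\|M\|_\square$, for an absolute constant $c_0>0$.

**Lemma 2.** Let $S,S'$ belong to batches 2 and 3. Then
$$\|A_2A_3^\top-SGS'^\top\|_\square=O_P\big(\beta\sqrt{LR/N}\big).$$

*Proof.* Condition on the topics and labels. The difference equals $\Xi OS'^\top+SO^\top\Xi'^\top+\Xi\Xi'^\top$.

For a sign vector $g$ we have $\|S'^\top g\|_\infty\le1$. The first term therefore has cut norm at most $\sqrt{LK}\,\|\Xi O\|_F$, whose expectation is at most $C\sqrt{La}/T$ by (5). The same holds for the second term.

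For the third term, attach an independent fair sign $s_t$ to every word occurrence. Symmetrizing each batch in turn gives

$$\mathbb E\|\Xi\Xi'^\top\|_\square\le\frac4{T^2}\,\mathbb E\Big\|\sum_vZ_v\Big\|_\square,\qquad Z_v=\Big(\sum_{t:w_t=v}s_t\mathbf e_{l(t)}\Big)\Big(\sum_{t:w'_t=v}s'_t\mathbf e_{l'(t)}\Big)^{\!\top}.$$

Given the words, the $Z_v$ are independent and centered, and $|f^\top Z_vg|\le\nu_v\nu_v'$. Apply Hoeffding's lemma and the sub-Gaussian maximal inequality over the $4^L$ pairs $(f,g)$. The conditional expectation of $\|\sum_vZ_v\|_\square$ is then at most $C(L\sum_v\nu_v^2\nu_v'^2)^{1/2}$. By (5) and Lemma 1,

$$\mathbb E\sum_v\nu_v^2\nu_v'^2\le\sum_v(Tp_v+T^2p_v^2)^2\le CT^2a .$$

So the third term also has expected cut norm at most $C\sqrt{La}/T$. Now apply (3). ∎

The matrix $G$ may be badly conditioned. We handle this with determinants, in which $G$ appears only as a common factor.

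**Lemma 3.** For every $K$ and $b>0$ there are $c_1,c_2>0$ with the following property. Let $\Lambda=SGS'^\top+\Delta$, where $G$ is any invertible $K\times K$ matrix and $\|\Delta\|_\square\le c_1\sigma_K(G)$. Suppose that $\|Sz\|_1$ and $\|S'z\|_1$ lie between $b\|z\|_1$ and $\|z\|_1$ for all $z$. Then from $\Lambda$ and $K$ one can compute, in polynomial time, a matrix $F\in\{\pm1\}^{L\times K}$ with $\sigma_K(F^\top S)\ge c_2$.

*Proof.* Let $V_j$ be the maximum of $|\det(F^\top\Lambda F')|$ over $F,F'\in\{\pm1\}^{L\times j}$, with $V_0=1$.

*Perturbation.* Let $F,F'$ have $K$ columns. The $j$th singular value of $F^\top SGS'^\top F'$ is at most $K^2\sigma_j(G)$, and $\|F^\top\Delta F'\|\le Kc_1\sigma_K(G)$. Pass to the singular bases of the first matrix, expand the determinant of the sum by rows, and use Hadamard's inequality. For $c_1\le1$ this gives

$$\big|\det(F^\top\Lambda F')-\det(F^\top S)\det(G)\det(S'^\top F')\big|\le C_Kc_1|\det G|, \tag{6}$$

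where $C_K$ depends only on $K$.

The convex set $\{S^\top f:\|f\|_\infty\le1\}$ has support function $\|Sz\|_1\ge b\|z\|_1$, so it contains $[-b,b]^K$. Hence some $F\in[-1,1]^{L\times K}$ has $F^\top S=bI$. The determinant is affine in each entry of $F$, so some sign matrix has $|\det(F^\top S)|\ge b^K$. The same holds for $S'$. For small $c_1$, (6) now gives $V_K\ge\frac12b^{2K}|\det G|$. By Laplace expansion, $V_j>0$ for every $j\le K$.

*Construction.* We add columns to $F$ and $F'$ one at a time. Suppose they have $j$ columns and $F^\top\Lambda F'$ is invertible. Put

$$\Lambda_j=\Lambda-\Lambda F'(F^\top\Lambda F')^{-1}F^\top\Lambda,\qquad \Lambda_0=\Lambda .$$

Appending $f$ to $F$ and $g$ to $F'$ multiplies the determinant by $f^\top\Lambda_jg$. Using [16], we choose them so that this factor is at least $c_0\|\Lambda_j\|_\square$.

Let $M$ be the $(j+1)\times(j+1)$ matrix whose determinant attains $V_{j+1}$. Since $\Lambda-\Lambda_j$ has rank at most $j$, we have $\sigma_{j+1}(M)\le(j+1)\|\Lambda_j\|_\square$. The product of the other singular values equals $\|\operatorname{adj}M\|$, which is at most $(j+1)V_j$. Therefore

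$$V_{j+1}\le(j+1)^2\,V_j\,\|\Lambda_j\|_\square .$$

So the construction can continue for $K$ steps, and it ends with $|\det(F^\top\Lambda F')|\ge c_0^K(K!)^{-2}V_K$. For small $c_1$, (6) then bounds $|\det(F^\top S)\det(S'^\top F')|$ below by a positive constant. Both matrices have norm at most $K$, and the claim follows. ∎

## C Variance of the Views

Call a view *good with variance $s$* if the singular values of its mean matrix lie in $[c,C]$ and $\mathbb E[\|u\|^2\mid h]\le Cs$.

**Lemma 4.** On the successful events, the label views are good with variance 1. For $r\le2$, the word views are good with variance $R$.

*Proof.* For $r=1$, the ratio $LR/N$ is small, so (4) and Lemma 2 give the hypotheses of Lemma 3.

For $r\ge2$, Hoeffding's lemma and the maximal inequality give $\|\Lambda-Q\Pi Q^\top\|_\square=O_P(\sqrt{L/N})$. Lemma 3 then applies with $Q,\Pi,Q$ in place of $S,G,S'$.

In both cases, using (4) when $r=1$, we get $\sigma_K(F^\top Q)\ge c$. The label views have mean matrix $F^\top Q$ and squared norm $K$, which proves the first claim. By (4), the singular values of $F^\top S$ also lie in $[c,C]$ for batches 4 and 5.

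Now let $r\le2$, so that $R/N$ is small. The mean matrix of $z_0$ is

$$B_0=F^\top A_4O=F^\top SG+F^\top\Xi O .$$

The matrix $F$ is independent of batch 4, and each of its rows has squared norm $K$. The calculation in (5) thus gives $\mathbb E\|F^\top\Xi O\|_F^2\le Ca/T^2$. By (3), this term is $O_P(\beta\sqrt{R/N})$. Hence $\sigma_K(B_0)\ge c\beta$.

Since $\|\phi_v\|\le\sqrt K\,\nu_v/T$, (5) and Lemma 1 give

$$\mathbb E\sum_vp_v\|\phi_v\|^2\le K\sum_v\Big(\frac{p_v^2}T+p_v^3\Big)\le\frac{Ca}T .$$

So this sum is $O_P(a/T)$. Fix batch 4. For a fresh document, write $z_0=B_0\mathbf e_h+\chi$. Given $h$, the vector $\chi$ is centered and independent of the labels. It is an average of $\lfloor m/2\rfloor$ independent terms, so by (3),

$$\mathbb E[\|\chi\|^2\mid h]\le\frac{Ca}{Tm}=\frac{Cna}{T^2}\le C\beta^2R. \tag{7}$$

In batch 5 we have $\Sigma=B_0(F^\top S)^\top+\frac1n\sum_i\chi_iy_{i1}^\top$. By (7), the last term is $O_P(\beta\sqrt{R/N})$. Therefore

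$$B_0^{-1}\Sigma=(F^\top S)^\top+O_P\big(\sqrt{R/N}\big)$$

has singular values in $[c,C]$. Its inverse is the mean matrix of $z$ and $z'$. It also follows that $\|\Sigma^{-1}\|\le C/\beta$. Together with (7), this gives $\mathbb E[\|z\|^2\mid h]\le CR$, and the same bound for $z'$. ∎

## D Completing the Proof of Theorem 1

Fix successful batches 1–5. Given $h$, the views $u,u',u''$ are independent, and $u$ is independent of $l_1$. Exactly $3-r$ of the views are word views. By Lemma 4,

$$\hat P-P=O_P(\delta),\qquad \hat P_\theta-P_\theta=O_P(\delta),\qquad \delta=\sqrt{R^{3-r}/N}\le\varepsilon_r .$$

The eigenvalues of $P$ lie in $[c,C]$, so $\|\hat W-W\|\le C\delta$ and $\|\hat W\hat P_\theta\hat W-WP_\theta W\|\le C\delta$.

The vectors $b_k''$ are at distance at least $c$ from one another. Hence, with probability at least $0.999$ over $\theta$, the eigenvalues in (1) are separated by a constant. By the Davis–Kahan theorem, after a permutation there are signs $s_k$ with

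$$\|\hat W\hat o_k-s_kWo_k\|\le C\delta\qquad\text{for all }k.$$

Fix batch 6 and $\theta$. The mean of $\tilde\gamma_k$ is $\sum_j\pi_j\langle\hat W\hat o_k,b_j\rangle\gamma_j$. By (2), it is within $C\delta$ of $s_k\sqrt{\pi_k}\gamma_k$ in $\ell_1$. Moreover,

$$\mathbb E\|\tilde\gamma_k-\mathbb E\tilde\gamma_k\|_1^2\le L\,\mathbb E\|\tilde\gamma_k-\mathbb E\tilde\gamma_k\|^2\le\frac{CL}n\,\mathbb E\|u\|^2\le C\varepsilon_r^2,$$

because $u$ is a word view only when $r=1$. Thus $\max_k\|\tilde\gamma_k-s_k\sqrt{\pi_k}\gamma_k\|_1=O_P(\varepsilon_r)$.

Since $\pi_k\ge\kappa$, Step 5 finds the correct sign. Removing negative entries cannot increase the distance to a nonnegative vector. Normalization multiplies the error by at most $2/\sqrt\kappa$. This proves Theorem 1. ∎

## E Divergence Inequality

From here on, constants depend only on $K$, and there is no word splitting.

### E.1 The models

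Let $J=\lfloor D/K\rfloor\ge D/(2K)$ and $L'=\lfloor(L-K+2)/2\rfloor\ge L/(2K)$. Each of the topics $3,\dots,K$ has weight $1/K$, one private label, and the uniform distribution on $J$ private words.

Topics 1 and 2 share the remaining weight. For $\tau\in[0,1/10]$, their relative weights are $1/(1+e^{2\tau})$ and $e^{2\tau}/(1+e^{2\tau})$. We attach to them the numbers

$$\xi_1=\tfrac12e^{\tau},\qquad \xi_2=-\tfrac12e^{-\tau}.$$

Under the relative weights, for every $\tau$,

$$\mathbb E\,\xi_h=0,\qquad \mathbb E\,\xi_h^2=\tfrac14. \tag{8}$$

Their labels are pairs $(j,s)\in[L']\times\{\pm1\}$, and their words are pairs $(v,s)\in[J]\times\{\pm1\}$. We call $v$ a *stem*. For $g\in[0.9,1]^{L'}$, set

$$\gamma_h(j,s)=\frac{1+sg_j\xi_h}{2L'},\qquad \mu_h(v,s)=\frac{q_v(1+s\eta_v\xi_h)}{2Z},\qquad Z=\sum_vq_v .$$

The word parameters $(q_v,\eta_v)$ are random. Put

$$N_0=1000N,\qquad T_0=4mN_0,\qquad H=\max\{T_0,1/\sigma\},\qquad \alpha=H/J .$$

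In this appendix we assume $\rho\ge C_1$ for a large constant $C_1$. Then $Nm\le D/\sqrt{C_1}$, which together with $\sigma\ge20K/D$ gives $\alpha\le1/10$. Each stem is independently of one of two types:

- With probability $\alpha$ it is *heavy*: $q_v=1/H$ and $\eta_v=0$.
- Otherwise it is *light*: $q_v=1/J$ and $\eta_v$ is a fair sign.

Let $\mathcal G$ be the event that the number of heavy stems lies in $[H/2,2H]$. By Chebyshev's inequality it fails with probability at most $4/H$.

On $\mathcal G$ the model belongs to $\mathcal M(\kappa,\sigma)$. Indeed, $Z\ge1$, so every word probability is at most $1/H$, and $\sigma_1(M_2)\le\operatorname{tr}M_2\le1/H\le\sigma$. Every topic weight is at least $0.9/K$. For the two rank conditions, we use $\frac12(|x+y|+|x-y|)=\max\{|x|,|y|\}$ and

$$\max\{|z_1+z_2|,\ |z_1\xi_1+z_2\xi_2|\}\ge\tfrac13(|z_1|+|z_2|).$$

The latter follows by solving for $z_1,z_2$, since $\xi_1-\xi_2\ge1$. The light stems carry at least a quarter of $Z$, and the other topics have disjoint supports. Hence $\|Oz\|_1\ge\|z\|_1/12$ and $\|Qz\|_1\ge0.3\|z\|_1$.

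### E.2 The Poisson experiment

Draw the word parameters, and then draw $N_0$ documents from topics 1 and 2 with their relative weights. Document $i$ has $r$ labels and $X_{iv}\sim\operatorname{Poi}(4mq_v)$ occurrences of stem $v$, independently over $i$ and $v$. Each occurrence receives a sign of mean $\eta_v\xi_{h_i}$.

Call a document *long* if it has at least $m$ words. Given the word parameters, the lengths are independent of the topics. On $\mathcal G$, Chebyshev's inequality shows that each document is long with probability at least $7/9$. It also shows that at least $N_0/2$ documents are long, except with probability $4/N_0$.

Take $N$ long documents and keep $m$ randomly chosen words of each. Then replace each document, with probability $1-2/K$, by a fresh one from a uniformly chosen topic among $3,\dots,K$. Given the word parameters, the result is an independent sample from the model of E.1.

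Thus any estimator for $\mathcal M(\kappa,\sigma)$ can be run in the Poisson experiment. Its worst-case failure probability increases by at most

$$4/H+4/N_0\le1/(200N). \tag{9}$$

### E.3 Erasure comparison

The *skeleton* consists of the counts $X_{iv}$ and the first coordinates of all labels. It is independent of the topics, and its law does not depend on $(\tau,g)$.

We generate the word signs in two stages. Each occurrence in document $i$ first receives a *hidden sign* of mean $\xi_{h_i}$. If its stem $v$ is light, we observe the hidden sign multiplied by $\eta_v$. If $v$ is heavy, we observe an independent fair sign.

Put $n_v=\sum_iX_{iv}$ and $\vartheta=30\alpha^2<1$. Let $\mathcal A$ be a random set that contains each stem with $n_v\ge2$ independently with probability $\vartheta$, and no other stems.

**Lemma 5.** Fix the skeleton, and take any two joint laws of the label signs and hidden signs. The Kullback–Leibler divergence between the resulting laws of the observed signs is at most $\mathbb E_{\mathcal A}\mathrm{KL}_{\mathcal A}$. Here $\mathrm{KL}_{\mathcal A}$ is the divergence between the two laws of the label signs together with the hidden signs at stems in $\mathcal A$.

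*Proof.* Given the skeleton, the stem types remain independent. By Bayes' rule, the probability $\zeta_v$ that $v$ is light satisfies

$$\frac{\zeta_v}{1-\zeta_v}=\frac{1-\alpha}\alpha\,e^{T_0/H-T_0/J}\alpha^{n_v}\le e\,\alpha^{n_v-1}.$$

So the hidden signs pass through independent channels $\mathcal W_v$, one for each stem. With probability $\zeta_v$, the channel multiplies its whole input in $\{\pm1\}^{n_v}$ by one fair sign. Otherwise its output is uniform.

If $n_v\le1$, the output is independent of the input and may be discarded. Let $n_v\ge2$, and let $p,p'$ be two input laws. Every output has probability at least $(1-\zeta_v)2^{-n_v}$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(p\mathcal W_v\|p'\mathcal W_v)\le\frac{2^{n_v}\zeta_v^2}{1-\zeta_v}\|p-p'\|^2\le2e^2(2\alpha^2)^{n_v-1}\|p-p'\|^2\le\vartheta\,\mathrm{KL}(p\|p').$$

The last step uses $\|p-p'\|^2\le\frac12\|p-p'\|_1^2$ and Pinsker's inequality.

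We now follow the argument of [19]. Let $X$ and $Y$ be the input and output of one channel, and let $U$ collect the other variables currently observed. Write $\mathrm{KL}_U$ for the divergence between the two laws of $U$, and similarly for pairs. The chain rule and the last display, applied conditionally on $U$, give

$$\mathrm{KL}_{U,Y}\le\mathrm{KL}_U+\vartheta(\mathrm{KL}_{U,X}-\mathrm{KL}_U)=(1-\vartheta)\,\mathrm{KL}_U+\vartheta\,\mathrm{KL}_{U,X}.$$

Applying this to the stems one at a time proves the lemma. ∎

Let $d_i=\sum_{v\in\mathcal A}X_{iv}$ be the number of hidden signs revealed in document $i$.

**Lemma 6.** Let $\lambda=8\vartheta mT_0/H$. Then $\lambda\le C/\rho$. Averaging over the skeleton and $\mathcal A$,

$$\mathbb E\,d_i\le\lambda,\qquad \mathbb E\,d_i(d_i-1)\le\lambda^2+\lambda/N_0 .$$

*Proof.* We have $\lambda=240\,mT_0H/J^2\le CNm^2\max\{Nm,1/\sigma\}/D^2=C/\rho$. Also $\sum_v\mathbb Eq_v^2\le1/H+1/J\le2/H$. The Poisson moments give

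$$\mathbb E\,d_i\le\vartheta\sum_v\mathbb E[X_{iv}(n_v-1)]=4\vartheta mT_0\sum_v\mathbb Eq_v^2\le\lambda .$$

The contributions of different stems to $d_i$ are independent. Hence

$$\mathbb E\,d_i(d_i-1)\le\lambda^2+\vartheta\sum_v\mathbb E[X_{iv}(X_{iv}-1)]\le\lambda^2+\frac{32\vartheta m^2}H=\lambda^2+\frac\lambda{N_0}.\qquad∎$$

## F Completing the Proofs of Theorems 2 and 3

Up to constants, $\varepsilon_r^2$ is the largest of the following terms: $\rho^{3-r}/N$ for $r\le2$, $L\rho/N$ for $r=1$, and $L/N$. We treat them separately. If $\rho<C_1$, only the last is needed.

For the first two terms we use Lemma 5. Given the skeleton and $\mathcal A$, the revealed signs of different documents are independent, so $\mathrm{KL}_{\mathcal A}$ is a sum over documents. All sign probabilities and relative topic weights stay away from 0 and 1. Changing one of them by $t$ therefore costs a divergence of at most $Ct^2$.

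**The term $\rho^{3-r}/N$, for $r\le2$.** Set every $g_j=1$, and compare the parameter values $0$ and $\tau$. Document $i$ reveals $r+d_i$ signs, which given its topic are independent with mean $\xi_{h_i}$.

If $r+d_i\le2$, their law does not depend on $\tau$, by (8). Otherwise, revealing the topic as well bounds the divergence by $C\tau^2(1+r+d_i)$. The contribution of the document is thus at most $C\tau^2d_i$ for $r=2$, and at most $C\tau^2d_i(d_i-1)$ for $r=1$. By Lemmas 5 and 6, the divergence between the two Poisson experiments is at most

$$C\tau^2\big(N\rho^{-(3-r)}+1\big).$$

Take $\tau^2=c\min\{1,\rho^{3-r}/N\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/10$. The two label matrices are at distance at least $(e^\tau-1)/2\ge\tau/2$ in the pseudometric $\operatorname{err}$. Under one of the two values, any estimator therefore has error at least $\tau/4$ with probability at least $0.45$. Subtracting (9) leaves more than $1/5$.

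**The term $L\rho/N$, for $r=1$.** Set $\tau=0$ and $g_j=1-\epsilon\omega_j$, where $\omega\in\{0,1\}^{L'}$ and $\epsilon\le1/10$. Call the label matrix $Q_\omega$. Compare two vectors $\omega$ that differ only in coordinate $j$.

A document contributes only if its label has first coordinate $j$. This has probability $1/L'$ and is independent of $d_i$. The document must also have $d_i\ge1$, because a lone label sign is fair by (8). When both conditions hold, revealing the topic bounds its contribution by $C\epsilon^2$. The total divergence is at most

$$C\epsilon^2N_0\lambda/L'\le C\epsilon^2N/(L\rho).$$

Take $\epsilon^2=c\min\{1,L\rho/N\}$, so that neighbouring vectors give total variation at most $1/10$. For uniform $\omega$, Assouad's lemma shows that every estimate $\hat\omega$ has $\mathbb E\|\hat\omega-\omega\|_1\ge0.45L'$. As this distance is at most $L'$, it is at least $L'/4$ with probability at least $1/4$.

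We have $\operatorname{err}(Q_\omega,Q_{\omega'})=\epsilon\|\omega-\omega'\|_1/(2L')$. Choose $\hat\omega$ so that $Q_{\hat\omega}$ is closest to $\hat Q$. The triangle inequality gives $\operatorname{err}(\hat Q,Q_\omega)\ge\epsilon/16$ with probability at least $1/4$. Subtracting (9) again leaves more than $1/5$.

**The term $L/N$.** Use the same matrices $Q_\omega$ in the original experiment, with $q_v=1/J$ and $\eta_v=1$ for every stem. The checks in E.1 show that these models lie in $\mathcal M(\kappa,\sigma)$, with no assumption on $\rho$. Revealing all topics bounds the divergence between neighbours by $C\epsilon^2N/L$. The preceding argument applies with $\epsilon^2=c\min\{1,L/N\}$. This proves Theorem 2. ∎

**Proof of Theorem 3.** Take $\tau=0$ and every $g_j=1$. A rule that knows the model can read the first word $(v,s)$. It predicts all labels of sign $s\eta_v$ if $v$ is light, and the empty set otherwise. By (8), its advantage is $\frac18\Pr[v\text{ is light}]$, which is at least $1/32$ on $\mathcal G$.

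If $\rho<C_1$, the upper bound on the advantage is trivial, and we use the model in which every stem is light. So assume $\rho\ge C_1$.

In the Poisson experiment, if at least $N_0/2$ documents are long, choose a test document $i^*$ uniformly among them. Train the given rule on $N$ other long documents, truncating all documents as in E.2. If fewer are long, predict the empty set.

Compare this with the experiment in which the label signs of $i^*$, when it exists, are generated from an independent copy of its topic. In Lemma 5, $\mathrm{KL}_{\mathcal A}$ is then the mutual information between the label signs of $i^*$ and its revealed hidden signs. This is zero if $d_{i^*}=0$, and at most $\log2$ otherwise. The divergence between the two experiments is therefore at most

$$\frac2{N_0}\,\mathbb E\sum_id_i\le2\lambda .$$

By Pinsker's inequality, the probabilities that the predicted set contains the first test label differ by at most $\sqrt\lambda$.

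This difference is the advantage of the rule, averaged over the word parameters and weighted by the probability of having enough long documents. By (9), some choice of word parameters in $\mathcal G$ gives advantage at most

$$\sqrt\lambda+\frac1{100N}\le C(\rho^{-1/2}+N^{-1}).$$

This proves Theorem 3. ∎
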